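# Who Can Claim Discrimination? A Sharp Maximal Inequality over Meaningful Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct discrimination can be measured under any block set of a causal graph. Zhang, Wu and Wu showed that a single table, indexed by the parents of the decision, controls every block set. Once a few violations are tolerated, this control holds only for one partition at a time, although each individual may choose her own. We determine how many individuals can then produce evidence of discrimination, for every causal graph and all block sets formed from causes of the decision. The answer is governed by two graph parameters, the breadth $\ell$ and the coupling $\Pi$. The best factor by which Chebyshev's bound must be enlarged equals $\Pi$ up to $2^{O(\ell)}$, and it is at least exponential in $\ell$. The upper bound is a maximal inequality for Bayesian networks that extends those of Doob and Cairoli. For the first-moment bound we find the exact constant. We derive certification and removal guarantees that hold for all these partitions simultaneously.

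## 1 Introduction

A publisher of decision records wants to know whether they give anyone grounds for a discrimination claim. Zhang, Wu and Wu [1] made this question precise for direct discrimination. Evidence is a gap of at least $\tau$ between the positive decision rates of two groups inside a subpopulation. It counts only if the subpopulation is a cell of a *meaningful partition*, one defined by a *block set* of the causal graph. There can be exponentially many block sets, but one of them decides the matter. This is the set $\mathbf Q$ of parents of the decision other than the protected attribute. If all its cells have gaps below $\tau$, so do the cells of every block set.

Real data seldom pass in every cell, so [1] also offers a relaxed criterion. If the mean squared gap under $\mathbf Q$ is at most $(1-\alpha)\tau^2$, then each block set puts at most a fraction $1-\alpha$ of the population in violating cells. A claimant, however, need not use the partition that anyone else uses. What the publisher needs to bound is the *exposure*, the fraction of individuals who lie in a violating cell of *some* meaningful partition. Two examples with $\tau=0.05$ show that this is a different problem.

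**Example 1.** Admission depends on gender and on 100 fair yes/no attributes, all independent. Every subset of these attributes is a block set. The gap is $0.1$ among applicants with at least 75 yes answers, who are fewer than four in a million, and zero elsewhere. An applicant with at least 50 yes answers can partition by exactly those attributes. At least half of her cell then has 75 or more, so its gap is at least $0.05$. Half of all applicants have evidence.

**Example 2.** Let $C$ be gender and $E$ admission. Add the arcs $C\to E$ and $U\to E$ to each of the graphs
$$\text{chain:}\quad X_m\to\dots\to X_1\to U\to Y_1\to\dots\to Y_m\to C,$$
$$\text{collider:}\quad X_m\to\dots\to X_1\to U\leftarrow Y_1\leftarrow\dots\leftarrow Y_m .$$
Take $m=999$. Let $U$ be uniform on $\{0,\dots,m\}$, with a gap of $0.1$ at $U=0$ and none elsewhere. The relaxed criterion holds with $\alpha=0.996$, and both graphs have about $m^2$ essentially different partitions. Under the collider graph the exposure is at most $1.6\%$. Under the chain graph it can be $100\%$ (Section 5).

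So the table for $\mathbf Q$ does not determine the exposure, and neither does the number of partitions. We identify the features of the graph that do. Our main results are:

1. a maximal inequality over block sets, valid for every distribution on every causal graph;
2. constructions showing that it is sharp on every graph, up to the constants in the exponents;
3. the exact constant in the corresponding first-moment inequality;
4. certification and removal guarantees, including how complete a partial removal must be.

Section 2 sets up the model and defines the two parameters. Section 3 proves the characterization and applies it to certification and removal. Section 4 gives two further criteria, and Section 5 works out examples. Sections 6 and 7 discuss earlier work and what remains open. The main lemmas are proved in the appendices.

## 2 Modeling Individual Claims Using Causal Graph

Let $\mathcal G$ be a DAG containing the arc $C\to E$. The protected attribute $C$ takes values $c^\pm$ and the decision $E$ takes values $e^\pm$. A *model* assigns finite domains to the other attributes and a conditional probability table (CPT) to every attribute. Put $\mathbf Q=\mathrm{Par}(E)\setminus\{C\}$ and
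$$\Delta_{\mathbf q}=\Pr(e^+\mid c^+,\mathbf q)-\Pr(e^+\mid c^-,\mathbf q).$$

A block set is a set $\mathbf B$ of non-descendants of $E$ that $d$-separates $C$ from $E$ after the arc $C\to E$ is deleted [1]. Let $\mathbf V$ be the set of ancestors of $E$ other than $E$. **We consider the block sets contained in $\mathbf V\setminus\{C\}$**, that is, those formed from causes of the decision. These include all minimal block sets. They are all the block sets whenever every non-descendant of $E$ is an ancestor of $E$, as in the Adult graph of [1].

We regard $\Delta_{\mathbf Q}$ as a random variable and put $\Delta_{\mathbf B}=\mathbb E[\Delta_{\mathbf Q}\mid\mathbf B]$. By [1, Section 3.1], this is the gap in the individual's own $\mathbf B$-cell whenever both groups occur in that cell.

**Definition 2.1.** The *exposure* is $\mathrm{Ex}(\tau)=\Pr(\max_{\mathbf B}|\Delta_{\mathbf B}|\ge\tau)$. The *claim factor* $K(\mathcal G)$ is the least $K$ such that
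$$\mathrm{Ex}(\tau)\le K\,\mathbb E[\Delta_{\mathbf Q}^2]/\tau^2$$
for all models on $\mathcal G$ and all $\tau>0$.

The relaxed criterion of [1] is this inequality for a single partition, with $K=1$.

### 2.1 Identifying Distinct Partitions

Define an undirected graph $\mathcal H$ on $\mathbf V\cup\{E\}$. Join $E$ to the members of $\mathbf Q$. Join two members of $\mathbf V$ if one is a parent of the other, or if they have a common child in $\mathbf V$. The head of the arc, or the common child, is a *witness* of the edge. Thus $\mathcal H$ restricted to $\mathbf V$ is the moral graph.

We use two facts from [2]. First, the marginal distribution on an ancestral set is Markov with respect to the moral graph of that set. Second, $d$-separation is separation in the moral graph of the ancestors of the attributes involved. By the second fact, $\mathbf B$ is a block set exactly when it separates $C$ from $E$ in $\mathcal H$.

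Delete $C$ and its neighbors from $\mathcal H$, and let $\mathcal H_0$ be the component of $E$ in what remains. A *region* is a connected vertex set of $\mathcal H_0$ that contains $E$. The *view* of a region $\mathbf R$ is the value of $\mathbf V\setminus\mathbf R$. We write
$$T_{\mathbf R}h=\mathbb E[h\mid\mathbf V\setminus\mathbf R].$$

**Lemma 2.1.** The variables $\Delta_{\mathbf B}$ are exactly the variables $T_{\mathbf R}\Delta_{\mathbf Q}$, as $\mathbf R$ ranges over regions.

*Proof.* Given a block set $\mathbf B$, let $\mathbf R$ be the component of $E$ in $\mathcal H-\mathbf B$. It contains neither $C$ nor a neighbor of $C$, so it is a region. Its outer boundary $\partial\mathbf R$ in $\mathcal H$ satisfies $\partial\mathbf R\subseteq\mathbf B\subseteq\mathbf V\setminus\mathbf R$ and $\mathbf Q\subseteq\mathbf R\cup\partial\mathbf R$. By the Markov property, both $\Delta_{\mathbf B}$ and $T_{\mathbf R}\Delta_{\mathbf Q}$ equal $\mathbb E[\Delta_{\mathbf Q}\mid\partial\mathbf R]$. Conversely, a region $\mathbf R$ arises from the block set $\mathbf V\setminus(\mathbf R\cup\{C\})$. ∎

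### 2.2 Two Parameters of the Graph

The first parameter counts the attributes that a claimant can independently include or omit.

**Definition 2.2.** The *breadth* $\ell$ is the largest number of vertices of $\mathcal H_0\setminus\mathbf R$ adjacent to a region $\mathbf R$.

The second measures how far a claimant can trade information along one path against information along another. The *branch vertices* are $E$ and the vertices whose degree in $\mathcal H_0$ is not two. Deleting them leaves disjoint paths, called *corridors*. A *core* is a region that contains each corridor entirely or not at all.

Fix a core $\mathbf R_0$. An *arm* is a corridor outside $\mathbf R_0$, read from an end that is attached to a branch vertex in $\mathbf R_0$. That vertex is the *base* of the arm. The *length* of the arm is the number of vertices of the corridor. One corridor may give two arms.

Let $\mathbf A$ consist of $\mathbf V\setminus\mathbf R_0$ and its ancestors, and let $\mathbf D=\mathbf A\cap\mathbf R_0$. Two arms are *coupled* if their bases are joined by a path in $\mathbf D$, possibly a single vertex, each of whose edges has a witness in $\mathbf A$. Coupling divides the arms into *groups*. An arm whose base is outside $\mathbf D$ forms a group by itself.

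**Definition 2.3.** Let $\Pi(\mathbf R_0)$ be the product of the lengths of all arms, leaving out one longest arm from each group. The *coupling* is $\Pi=\max_{\mathbf R_0}\Pi(\mathbf R_0)$. We put $\kappa=\ell+\log_2\Pi$.

## 3 Bounding and Limiting Exposure

### 3.1 Exposure Criterion

**Theorem 3.1.** For every causal graph,
$$\max\{2^{\ell/6-3},\ 2^{-48\ell}\,\Pi\}\ \le\ K(\mathcal G)\ \le\ 2^{35\ell}\,\Pi .$$
Moreover, some model on $\mathcal G$ has $\Pr(\Delta_{\mathbf Q}\ne0)\le2^{-\kappa/300}$ and $\mathrm{Ex}(1/2)\ge1/2$.

Hence $K(\mathcal G)$ is polynomially related to $2^\kappa$, and it is $\Theta(\Pi)$ for fixed breadth. On a class of graphs, the relaxed criterion bounds exposure up to a constant factor if and only if breadth and coupling are both bounded. We have not optimized the numerical constants.

The upper bound comes from the following inequality. Let $\gamma(\mathbf R_0)$ be the number of groups of a core, and put
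$$\bar K=\sum_{\mathbf R_0}4^{\gamma(\mathbf R_0)}\,\Pi(\mathbf R_0).$$

**Theorem 3.2.** For every distribution on finite domains that factorizes over $\mathcal G[\mathbf V]$, every function $h$ of $\mathbf V$, and every $p>1$,
$$\mathbb E\max_{\mathbf R}|T_{\mathbf R}h|^p\le2^{11\ell}\Big(\frac p{p-1}\Big)^{12p\ell}\,\Pi\ \mathbb E|h|^p .$$
For $p=2$ the inequality holds with the constant $\bar K\le2^{35\ell}\Pi$.

*Proof.* We use two lemmas, proved in Appendices A and B.

**Lemma 3.1.** There are at most $5\ell$ branch vertices other than $E$, and at most $6\ell$ corridors.

**Lemma 3.2.** Every region $\mathbf R$ is the union of a core $\mathbf R_0$ and proper, possibly empty, prefixes of its arms. If $\mathbf P_g$ is the union of the prefixes in group $g$, then
$$T_{\mathbf R}=T_{\mathbf R_0\cup\mathbf P_1}\cdots T_{\mathbf R_0\cup\mathbf P_\gamma}\,T_{\mathbf R_0}.$$

By Lemma 3.1 there are at most $2^{11\ell}$ cores, each with at most $12\ell$ arms. Fix a core. For $u\ge0$, let $M_gu$ be the maximum of $T_{\mathbf R_0\cup\mathbf P_g}u$ over all choices of proper prefixes in group $g$. These operators are monotone, so Lemma 3.2 gives
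$$|T_{\mathbf R}h|\le M_1\cdots M_\gamma\,T_{\mathbf R_0}|h|$$
for every region with this core.

Let the arms of group $g$ have lengths $m_1\ge\dots\ge m_t$. Fix the prefixes of arms $2,\dots,t$, which can be done in $m_2\cdots m_t$ ways. As the first prefix grows, the conditioning $\sigma$-fields are nested. Doob's inequality [3] states that the maximum of conditional expectations over nested $\sigma$-fields has $L^p$ operator norm at most $p/(p-1)$. Therefore
$$\mathbb E(M_gu)^p\le\Big(\frac p{p-1}\Big)^p m_2\cdots m_t\ \mathbb Eu^p .$$
Multiply these bounds over the groups and sum over the cores. ∎

For the lower bound we construct populations on an arbitrary graph.

**Theorem 3.3.** On every causal graph there are three models with $\Delta_{\mathbf Q}\in\{0,1\}$ that satisfy, respectively:

- (a) $\Pr(\Delta_{\mathbf Q}=1)\le2^{-\ell/6}$ and $\mathrm{Ex}(1/2)\ge1/2$;
- (b) $\Pr(\Delta_{\mathbf Q}=1)\le2^{36\ell}/\Pi$ and $\mathrm{Ex}(2^{-6\ell})=1$;
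- (c) $\Pr(\Delta_{\mathbf Q}=1)\le2^{24\ell}/\sqrt\Pi$ and $\mathrm{Ex}(1/2)=1$.

*Proof.* A *gadget* is a distribution that factorizes over $\mathcal G[\mathbf V]$ and makes $C$ constant. A *secret* is a function of $\mathbf Q$. Independent gadgets can be superposed, by letting each attribute take the tuple of its values.

Given a gadget and an event $F$ determined by secrets, make $C$ a fair coin that the rest of $\mathbf V$ ignores. Set $\Pr(e^+\mid c^+,\mathbf q)=1_F(\mathbf q)$ and $\Pr(e^+\mid c^-,\mathbf q)=0$. Then $\Delta_{\mathbf Q}=1_F$, and $T_{\mathbf R}\Delta_{\mathbf Q}$ is the probability of $F$ given the view of $\mathbf R$. Both groups occur in every nonempty cell.

The next two lemmas are proved in Appendices C and D.

**Lemma 3.3.** Let $\pi$ be a path in $\mathcal H_0-E$ from a member of $\mathbf Q$ to a vertex $Z$, and let $\Gamma$ be a finite abelian group. There is a gadget with a secret $s$ uniform on $\Gamma$ such that the view of a region determines $s$ if the region omits $Z$, and is independent of $s$ if the region contains $\pi$.

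**Lemma 3.4.** For each core $\mathbf R_0$ there is a gadget with at most $6\ell$ independent secrets $s_g$, uniform on spaces $\mathbb F_2^{k_g}$ with $k_g\ge1$, such that
$$\Lambda:=\sum_gk_g\ge\log_2\Pi(\mathbf R_0)-36\ell .$$
For every choice of nonzero vectors $v_g\in\mathbb F_2^{k_g}$, some region has a view that determines all the pairs $\{s_g,s_g+v_g\}$. Given that view, the secrets are independent and uniform on their pairs.

(a) Take a region $\mathbf R$ with neighbors $Z_1,\dots,Z_\ell$ in $\mathcal H_0\setminus\mathbf R$. Apply Lemma 3.3 with $\Gamma=\mathbb F_2$ to a path through $\mathbf R$ to each $Z_i$, and superpose the gadgets. Let $F$ be the event that at least $3\ell/4$ of the secrets equal one. By Hoeffding's inequality, $\Pr(F)\le e^{-\ell/8}\le2^{-\ell/6}$.

At least half of the individuals have $t\ge\ell/2$ ones. Such an individual chooses the region $\mathbf R\cup\{Z_i:s_i=0\}$. Given its view, the number of ones is $t+\mathrm{Bin}(\ell-t,1/2)$. By symmetry this is at least $3\ell/4$ with probability at least $1/2$.

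(b) Apply Lemma 3.4 to a core attaining $\Pi$. Each individual chooses $v_g=s_g$ when $s_g\ne0$, and any nonzero $v_g$ otherwise. Given the resulting view, the events $s_g=0$ are independent and have probability $1/2$. Let $F$ be the event that all secrets vanish. Then $\Pr(F)=2^{-\Lambda}$, and everyone obtains a gap of at least $2^{-6\ell}$.

(c) Use the same gadget and choices, with
$$F=\Big\{\sum_gk_g1[s_g=0]\ge\Lambda/2\Big\}.$$
By symmetry, everyone obtains a gap of at least $1/2$. A union bound over sets of vanishing secrets gives $\Pr(F)\le2^{6\ell-\Lambda/2}\le2^{24\ell}/\sqrt\Pi$. ∎

*Proof of Theorem 3.1.* The upper bound follows from Lemma 2.1, Theorem 3.2 and Markov's inequality. Models (a) and (b) give the two lower bounds. For the last statement put $a=\ell/6$ and $b=\frac12\log_2\Pi-24\ell$. Then $\kappa=294a+2b\le296\max(a,b)$, so model (a) or model (c) has the required property. ∎

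These models contain deterministic relations. By continuity, they can be made strictly positive with an arbitrarily small loss in the thresholds and probabilities.

### 3.2 Certification

**Corollary 3.1.** For $0\le\sigma<\tau$,
$$\mathrm{Ex}(\tau)\le\frac{\bar K}{(\tau-\sigma)^2}\sum_{\mathbf q}\Pr(\mathbf q)\,(|\Delta_{\mathbf q}|-\sigma)_+^2 .\tag{3.1}$$

*Proof.* Let $h=(|\Delta_{\mathbf Q}|-\sigma)_+$. Jensen's inequality gives $(|T_{\mathbf R}\Delta_{\mathbf Q}|-\sigma)_+\le T_{\mathbf R}h$. Apply Theorem 3.2 and Markov's inequality. ∎

> **Algorithm 1: Certifying Low Exposure**
>
> *Input:* $\mathcal G$, the table of $\Pr(\mathbf q)$ and $\Delta_{\mathbf q}$, and $\sigma,\tau,\alpha$.
>
> 1. Construct $\mathcal H_0$, its branch vertices and its corridors.
> 2. List the cores, find their groups, and compute $\bar K$.
> 3. Certify $\mathrm{Ex}(\tau)\le1-\alpha$ if the right side of (3.1) is at most $1-\alpha$.

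Step 2 examines at most $2^{11\ell}$ candidates. By Theorem 3.1, its running time is polynomial in $K(\mathcal G)$ and the size of the graph. The only table that the algorithm reads is the one for $\mathbf Q$.

### 3.3 Removal

The MGraph algorithm of [1] changes only the CPT of $E$, so it preserves $\bar K$ and the distribution of $\mathbf V$. Its cellwise constraints can be replaced by the single convex constraint that the right side of (3.1) be at most $1-\alpha$. The resulting population then has exposure at most $1-\alpha$.

We can also say how complete a partial removal must be. Suppose that cells of total mass $\delta$ are left untouched and all other gaps are brought within $\sigma$. By (3.1),
$$\mathrm{Ex}(\tau)\le2^{35\kappa}\delta/(\tau-\sigma)^2 .$$
By Theorem 3.1, leaving a mass of at most $2^{-\kappa/300}$ untouched can leave half of the population with evidence at every threshold $\tau\le1/2$. This is so even when all other gaps are zero. For fixed $\sigma<\tau\le1/2$ and fixed $\alpha\in(1/2,1)$, the mass that can safely be ignored in the worst case is therefore $2^{-\Theta(1+\kappa)}$.

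## 4 Further Criteria

With the first moment in place of the second, the best constant can be found exactly. Let $w$ be the largest number of regions none of which contains another.

**Theorem 4.1.** Every model satisfies $\mathrm{Ex}(\tau)\le w\,\mathbb E|\Delta_{\mathbf Q}|/\tau$. On no graph can $w$ be replaced by a smaller constant.

*Proof.* By Dilworth's theorem [10], the regions can be divided into $w$ chains under inclusion. On each chain, Doob's weak inequality [3] bounds the probability of a violation by $\mathbb E|\Delta_{\mathbf Q}|/\tau$. Summing gives the upper bound.

For $w=1$, the model with $\Delta_{\mathbf Q}\equiv1$ shows sharpness. Otherwise take pairwise incomparable regions $\mathbf R_1,\dots,\mathbf R_w$. For each $i\ne j$, apply Lemma 3.3 with $\Gamma=\mathbb Z_N$ to a path inside $\mathbf R_j$ that ends outside $\mathbf R_i$. Call the secret $s_{ij}$, superpose all these gadgets, and put $g_i=\sum_{j\ne i}s_{ij}$.

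The view of $\mathbf R_i$ determines $g_i$. The secrets $s_{ji}$ with $j\ne i$ are jointly independent of that view and of all other secrets. Hence, given the view, the other $g_j$ are independent and uniform. For $F=\{g_1=\dots=g_w=0\}$ we obtain
$$\Pr(F)=N^{-w},\qquad T_{\mathbf R_i}1_F=N^{1-w}\,1[g_i=0].$$
At $\tau=N^{1-w}$, the ratio $\tau\,\mathrm{Ex}(\tau)/\Pr(F)$ is at least $N(1-(1-1/N)^w)$. This tends to $w$ as $N\to\infty$. ∎

Claimants who must share one partition gain much less from choosing it. Let $\theta=\mathbb E\Delta_{\mathbf Q}$.

**Corollary 4.1.** For $n$ independently drawn individuals and $\varepsilon>0$,
$$\Pr\Big(\max_{\mathbf B}\Big|\frac1n\sum_{i=1}^n\Delta_{\mathbf B}^{(i)}-\theta\Big|\ge\varepsilon\Big)\le2\bar K\,e^{-n\varepsilon^2/2}.$$

*Proof.* The whole sample factorizes over $\mathcal G[\mathbf V]$, with vector-valued attributes. Apply Theorem 3.2 with $p=2$ to $h=\exp\big(\frac\lambda2\sum_i(\Delta_{\mathbf Q}^{(i)}-\theta)\big)$. Jensen's inequality and Hoeffding's lemma give
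$$\mathbb E\max_{\mathbf B}\exp\Big(\lambda\sum_i(\Delta_{\mathbf B}^{(i)}-\theta)\Big)\le\bar K\,e^{n\lambda^2/2}.$$
Take $\lambda=\pm\varepsilon$ and apply Markov's inequality. ∎

Thus, with high probability, selecting a common partition shifts the average gap by only $O(\sqrt{(1+\kappa)/n})$, however many partitions there are.

## 5 Worked Examples

Table 1 evaluates the parameters on the graphs of the introduction, with $m\ge3$.

*Table 1: Parameters and best constants.*

| Graph | $\ell$ | $\Pi$ | $K$ | $w$ |
|---|---|---|---|---|
| $d$ independent parents | $d$ | $1$ | $2^{\Theta(d)}$ | $\binom d{\lfloor d/2\rfloor}$ |
| chain | $2$ | $m-2$ | $\Theta(m)$ | $m$ |
| collider | $2$ | $1$ | $\le4$ | $m+1$ |

**The chain graph.** The core $\{E,U\}$ has two arms, of lengths $m-1$ and $m-2$. They are coupled because $U$ is an ancestor of $Y_1$.

To obtain full exposure, let $X_i=U$ when $U>i$, and let $Y_j=U$ when $0<U<m+1-j$. In all other cases these attributes take the value $*$. Let $C$ be an independent fair coin. Since the reversal of a Markov chain is a Markov chain, this distribution factorizes over the graph. Under the block set $\{X_i,Y_{m+1-i}\}$, the cell $(*,*)$ is exactly $\{U\in\{0,i\}\}$, and its gap is $0.05$. Everyone belongs to such a cell.

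**The collider graph.** Here the two chains are independent, and the argument of Theorem 3.2 gives
$$\max_{\mathbf B}|\Delta_{\mathbf B}|\le M_1M_2|\Delta_{\mathbf Q}|,$$
where each operator ranges over one nested family that includes the identity. Doob's weak inequality for $M_1$ and his $L^2$ inequality for $M_2$ give $K\le4$. In Example 2 the exposure is therefore at most $4\times0.004=1.6\%$.

**Mediator chains.** Suppose that $\mathcal G$ consists of $C\to E$ and $r$ internally disjoint directed paths from $C$ to $E$, each with at least two mediators. Then $\ell=r$ and $\Pi=1$. So $K=2^{\Theta(r)}$, whatever the lengths of the paths.

## 6 Related Work

Block sets, the averaging identity behind $\Delta_{\mathbf B}$, and the bound for a single partition are due to Zhang, Wu and Wu [1]. Work on subgroup fairness [13] and statistical auditing [14, 15, 16] detects or certifies violations over families of groups. Those guarantees do not use a causal graph to bound the mass of the union of violating groups. Separators in moral graphs have been used to enumerate adjustment sets [17] and to compare their efficiency [18, 19]. To our knowledge, no earlier result characterizes the pointwise maximum of conditional effects over adjustment sets.

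For one chain, Theorem 3.2 is Doob's inequality [3], up to the constant. For independent chains it is the inequality of Cairoli [4], the martingale form of the strong maximal theorem [5]. Bounding a product of conditional expectations by iterated maximal operators is the method of those papers and of Rota [6]. Such inequalities can fail without independence [7, 8], and our chain example is a discrete instance of that failure. What is new here is the graphical description of when they hold, with upper and lower bounds for every graph.

The argument in Appendix A adapts the tree-growing method of Kleitman and West [9]. The gadgets use additive secret sharing [11]. Their masks along paths resemble the parity constructions of Evans [12].

## 7 Conclusions and Future Work

Breadth and coupling determine, up to polynomial factors, how far a small amount of discrimination can spread into individual claims. They also determine how complete a removal must be to prevent this. For the first moment, the exact factor is the width of the family of regions.

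The characterization concerns block sets formed from causes of the decision. For arbitrary block sets the lower bounds still apply. The proof of Theorem 3.2 also applies if $\mathbf V$ is taken to be all non-descendants of $E$ and $\mathcal H_0$ the whole component of $E$. The resulting upper bound need not be sharp, and we leave that case open. Our lower bounds may also use large domains. The best constants for binary attributes on a general graph remain to be determined.

## Appendices

### A Proof of Lemma 3.1

All adjacency in this proof is in $\mathcal H_0$. Grow a region from $\{E\}$, and call a vertex *discovered* if it is in the region or on its outer boundary. While undiscovered vertices remain, move into the region a boundary vertex with the most undiscovered neighbors.

A step that discovers $j\ge1$ vertices enlarges the boundary by $j-1$, and the boundary never exceeds $\ell$. Call a step *wide* if $j\ge2$. There are at most $\ell$ wide steps. At most $2\ell$ vertices other than $E$ are discovered initially or in wide steps.

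Now let $Z$ have degree at least three and be discovered from $X$ in a step that is not wide. There are two cases.

- If $Z$ has at least two undiscovered neighbors, the next step is wide. This happens at most $\ell$ times.
- Otherwise $Z$ has a discovered neighbor $Y\ne X$. Before the step, $Y$ was on the boundary. Since the step was not wide, $Z$ was the only undiscovered neighbor of $Y$. So $Y$ stays on the boundary forever and never plays this role again. This also happens at most $\ell$ times.

Thus at most $4\ell$ vertices other than $E$ have degree at least three. Deleting the vertices of degree one other than $E$ leaves a region adjacent to all of them, so there are at most $\ell$ of those.

Finally, regard the corridors, and the edges between branch vertices, as the edges of a connected multigraph on the branch vertices. A spanning tree of it uses at most $5\ell$ corridors. Delete one end vertex from each other corridor. What remains is a region adjacent to every deleted vertex, so there are at most $\ell$ other corridors. ∎

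### B Proof of Lemma 3.2

Suppose that a corridor is not contained in $\mathbf R$. By connectedness, it meets $\mathbf R$ in at most two end segments, each attached to a branch vertex of $\mathbf R$. Each segment is a dead end, joined to the rest of $\mathbf R$ only by the edge to its base. Removing all such segments leaves a core $\mathbf R_0$, and the segments are proper prefixes of its arms.

Let $\mathbf O=\mathbf V\setminus\mathbf R$. The set $\mathbf A$ is ancestral and is the disjoint union of $\mathbf O$, $\mathbf D$ and the prefixes. Its moral graph consists of the edges of $\mathcal H$ that have a witness in $\mathbf A$. In that graph, a path between two different prefixes that avoids $\mathbf O$ must join their bases inside $\mathbf D$. The two arms are then coupled. By the Markov property, $\mathbf P_1,\dots,\mathbf P_\gamma$ are mutually independent given $\mathbf O$.

The function $T_{\mathbf R_0}h$ depends only on $(\mathbf O,\mathbf P_1,\dots,\mathbf P_\gamma)$. On such functions, conditional independence shows that $T_{\mathbf R_0\cup\mathbf P_g}$ integrates out $\mathbf P_g$ against its law given $\mathbf O$. Applying all these operators yields $\mathbb E[T_{\mathbf R_0}h\mid\mathbf O]=T_{\mathbf R}h$. ∎

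### C Proof of Lemma 3.3

We describe a gadget by assigning *items* to attributes. The value of an attribute is the tuple of its items. Each item is either fresh noise or a function of the parents' items and the attribute's earlier items. The resulting distribution factorizes over $\mathcal G[\mathbf V]$.

Write $\pi=(Z_0,\dots,Z_r)$ with $Z_0\in\mathbf Q$ and $Z_r=Z$. Give each $Z_i$ an independent uniform item $\xi_i\in\Gamma$. A witness of the edge $Z_{i-1}Z_i$ can compute $d_i=\xi_i-\xi_{i-1}$. That witness is not $C$, because $\mathcal H_0$ contains no neighbor of $C$.

The witness is an ancestor of $E$. Hence it has a directed path, possibly trivial, that avoids $C$ and ends in $\mathbf Q$ or in $\mathrm{Par}(C)$. Copy $d_i$ along one such path. Let $I$ be the set of indices for which the path ends in $\mathbf Q$, and define
$$s=\xi_0+\sum_{i\in I}d_i=\xi_r-\sum_{i\notin I}d_i.\tag{C.1}$$
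The first expression shows that $s$ is a function of $\mathbf Q$. Both $\xi_r$ and $s$ are uniform and independent of $d=(d_1,\dots,d_r)$.

Every view includes $\mathrm{Par}(C)$. By the second expression, a view that includes $Z$ determines $s$. If the region contains $\pi$, its view is a function of $d$ and is therefore independent of $s$. ∎

### D Proof of Lemma 3.4

Call an arm *long* if its length $m$ is at least three. Call a group *active* if it has at least two long arms. There are at most $6\ell$ active groups, and their bases lie in $\mathbf D$.

The *tail* of a long arm in an active group consists of its first $n=\lfloor(m-1)/2\rfloor\ge m/4$ vertices. The tails are disjoint, and a tail vertex has no neighbor in $\mathbf R_0$ except possibly its base. Let $\mathbf R^*$ be the region formed by $\mathbf R_0$ and all the tails.

**Step 1: publishing.** We claim that every tail vertex is an ancestor of $\mathbf V\setminus\mathbf R^*$. Otherwise, let $Z$ be the last exception in a topological order. As an ancestor of $E$, it has a child in $\mathbf V\cup\{E\}$, and this child is adjacent to it in $\mathcal H$.

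By the choice of $Z$, the child is neither outside $\mathbf R^*$ nor a tail vertex. So it is the base of the arm, which lies in $\mathbf D$. The base has a directed path to $\mathbf V\setminus\mathbf R_0$. This path ends either outside $\mathbf R^*$ or at a later tail vertex, and both cases contradict the choice of $Z$.

It follows that every member of $\mathbf A$ has a directed path, possibly trivial, to $\mathbf V\setminus\mathbf R^*$.

The edges that couple bases have witnesses in $\mathbf A$ by definition. So do the edges of a tail, including the edge to its base. Indeed, a witness of such an edge is equal or adjacent to a tail vertex, so it is the base or lies outside $\mathbf R_0$.

For any of these edges, a function of the items at its two ends can be computed at the witness and copied along a directed path to the first vertex outside $\mathbf R^*$. That vertex is adjacent to $\mathbf R^*$, so it is not $C$. We then say that the value is *published*. It belongs to the view of every region contained in $\mathbf R^*$.

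**Step 2: positions.** Fix an active group with arm lengths $m_1\ge\dots\ge m_t$, of which the first $t'$ are long. A *position* is a vector $i$ with $1\le i_a\le n_a$ for $a=1,\dots,t'$. It stands for adding the first $i_a-1$ vertices of tail $a$ to the region, for each $a$.

The sum of the coordinates takes at most $tn_1$ values. So some set of
$$N\ge\frac{n_2\cdots n_{t'}}t\ge\frac{m_2\cdots m_t}{t\,4^{t-1}}$$
positions has a common sum. No two of these positions are comparable coordinatewise. Put $k=\lfloor\log_2(N+1)\rfloor$. Then $k\ge1$ and
$$2^k\ge N/2\ge8^{-t}m_2\cdots m_t .$$
Assign a distinct position $i(v)$ from this set to each nonzero $v\in\mathbb F_2^k$.

An inactive group has $m_2\cdots m_t\le2^t$. Since there are at most $12\ell$ arms in total, summing over the groups gives $\Lambda\ge\log_2\Pi(\mathbf R_0)-36\ell$.

**Step 3: the gadget of a group.** Choose one base of the group as its *hub*. Apply the construction of Appendix C, with $\Gamma=\mathbb F_2^k$, to a path in $\mathbf R_0$ from $\mathbf Q$ to the hub. The hub then holds a uniform item $S$ that is independent of $d$. By (C.1), the secret is $s=S-\rho(d)$, where $\rho(d)$ can be read from every view.

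For each nonzero $v$, the hub splits the class of $S$ in $\mathbb F_2^k/\langle v\rangle$ into $t'$ shares. These are uniform subject to having that class as their sum, and different $v$ use independent randomness.

Share $a$ is sent along a path that runs from the hub through $\mathbf D$ to the base of arm $a$, and then to tail vertex number $i_a(v)$. The path uses only edges covered by Step 1. The hub holds the share, each later vertex of the path holds a fresh uniform mask, and all successive differences are published. These differences are uniform and independent of the share. Together with any one mask, they reveal it.

**Step 4: the view.** Consider a region between $\mathbf R_0$ and $\mathbf R^*$ in which this group has position $i(v)$. Its view includes a mask for share $a$ of a vector $v'$ exactly when $i_a(v)\le i_a(v')$. It therefore reveals every share of $v$. By incomparability, it misses at least one share of each $v'\ne v$.

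The view is a function of $d$, the published differences and the revealed shares. Given $(d,S)$, the law of these quantities depends on $S$ only through its class modulo $v$. The view determines this class and $\rho(d)$. Hence it determines $\{s,s+v\}$, and given the view, $s$ is uniform on that pair.

Finally, superpose independent gadgets for all the active groups. Their tails are disjoint, so their positions can be chosen separately. Independence of the gadgets makes the secrets conditionally independent given the view. ∎
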